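# The Hyperbolic Trajectory of EM: Global Convergence for Single-Index Models with an Arbitrary Link

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Expectation-Maximization (EM) algorithm for a Gaussian linear regression whose response is seen only through a channel. Two-component mixed linear regression is the case where the channel flips a sign. Other cases are phase retrieval, censored and shuffled regression, and every Gaussian single-index model. Global convergence of EM has so far been proved one model at a time. We give an argument for all channels, with no smoothness, symmetry or convexity assumption.

When the latent noise variance is estimated along with the regression vector, the parameter space is a ball. We show that every population EM step reduces the hyperbolic distance to the true axis, by an exact factor: the fraction of the residual variance that is missing from the data. For every channel of generative exponent at most two, we then prove that finite-sample EM converges from almost every start, with $O(d)$ samples and no sample splitting, and finds the true direction to accuracy $O(\sqrt{d/n})$. In full generality this uses an arbitrarily small ridge on the variance. By known statistical-query and low-degree lower bounds, these are all the single-index models that such methods can learn from $O(d)$ samples.

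## 1 Introduction

EM was designed for data that would be easy to fit if they were seen in full (Dempster et al., 1977). A basic case is a linear regression whose response passes through a channel before it is recorded:

$$z=X\theta^*+\sqrt{1-\|\theta^*\|^2}\;\xi,\qquad y\sim Q(\cdot\mid z).\tag{1}$$

Here $X\in\mathbb R^{m\times d}$ and $\xi\in\mathbb R^m$ are standard Gaussian, $z$ is latent, $(X,y)$ is observed, and $Q$ is any Markov kernel. With $m=1$ this is the general Gaussian single-index model, and $Q$ is its link. A random sign flip gives symmetric two-component mixed linear regression (2MLR). Blocks of size $m>1$ allow dependent signs, shuffling and aggregation.

The likelihood of (1) is usually not concave, and the general theory of EM promises only stationary points. Luo and Hashemi (2024) found much more structure in noiseless 2MLR. The population iterates move along a cycloid, and their path is the same for all mixing weights. The second fact suggests that part of the geometry does not depend on how the response is corrupted. This paper identifies that part and derives global convergence from it.

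**Related Works.** Balakrishnan et al. (2017) developed a local theory of EM. Global results exist for particular families: two-Gaussian mixtures (Xu et al., 2016; Daskalakis et al., 2017; Wu and Zhou, 2021), univariate Gaussian mixtures with free weights (Balanov and Bendory, 2026), and 2MLR (Kwon et al., 2019, 2021; Luo and Hashemi, 2024, 2025). Each proof uses the form of its model's posterior. Xu et al. (2018) showed that estimating known mixing weights can remove bad fixed points. The latent variance plays a similar role here.

Brillinger (1982) and Li and Duan (1989) showed that least squares, and convex criteria in general, find the direction of a single-index model even under a wrong link. Our use of Stein's identity follows that tradition and Kwon et al. (2019), but it needs no convexity. The smoothed likelihood below is the output function of approximate message passing, and its variance is tied to the estimate as in the Bayes-optimal analysis of Barbier et al. (2019). Damian et al. (2023) used a different smoothing to speed up stochastic gradient descent.

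Damian et al. (2024) introduced the generative exponent $k$ of a link. They proved that statistical-query algorithms and low-degree tests need $n\gtrsim d^{k/2}$ samples. For $k\le2$, purpose-built moment and spectral estimators succeed with $O(d)$ samples (Mondelli and Montanari, 2019; Damian et al., 2024). That order of sample size is therefore known. Our contribution is that EM attains it for all these links, without an informative start. For phase retrieval, random starts at $n=O(d)$ were recently analysed for a truncated gradient method (Kovačević et al., 2026) and for message passing (Chen et al., 2026).

**Contributions.**

- We prove an exact contraction law for population EM that holds for every channel (Theorem 3.1).
- We deduce convergence to the true direction at every generative exponent (Theorem 4.1). For noiseless regression observed up to any compact group, recovery is exact up to sign (Corollary 4.3).
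- For every channel with $k\le2$, we prove convergence from almost every start with $O(d)$ reused samples (Theorem 5.1). We also bound the number of iterations (Theorem 5.2) and allow a wrong link (Corollary 5.6).

## 2 Problem Setup

**Notation.** Let $\mathbb B$ be the open unit ball of $\mathbb R^d$, $d\ge2$, and put $v_\theta=1-\|\theta\|^2$. The density of $\mathcal N(0,vI_m)$ is $\phi_v$. The Hermite tensors are $H_j=(-1)^j\nabla^j\phi_1/\phi_1$. We write $\mathbb E_n$ for the average over $n$ independent samples. Constants $C,c>0$ may depend on $Q$, $m$, $\|\theta^*\|$ and the ridge $\gamma$ defined below, but not on $d$, $n$ or the failure probability $\delta$.

**Assumptions.**

**Assumption 2.1.** The entries of $X$ and $\xi$ are independent standard Gaussians, $0<\|\theta^*\|\le1$, and $y$ is conditionally independent of $X$ given $z$.

**Assumption 2.2.** The output $y$ is not independent of $z$, and $z$ is not a function of $y$.

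Model (1) fixes the scale of $z$, as is usual for single-index models. The algorithm knows $Q$ but not $\|\theta^*\|$. Assumption 2.2 removes only the impossible case and ordinary regression.

Since $z\sim\mathcal N(0,I_m)$, the conditional law $\nu_y$ of $z$ given $y$ depends on $Q$ alone. Define

$$\zeta_j(y)=\int H_j\,d\nu_y,\qquad\lambda_j=\frac{\mathbb E\|\zeta_j(y)\|_F^2}{j!},\qquad k=\min\{j\ge1:\lambda_j>0\}.$$

The *generative exponent* $k$ is finite, by Assumption 2.2 and completeness of the Hermite polynomials. The condition $k\le2$ says that $y$ affects the conditional mean or covariance of $z$.

**EM Updates.** If $z\sim\mathcal N(\mu,vI_m)$, the density of $y$ relative to its true marginal law, and the posterior of $z$, are

$$e^{\ell(\mu,v,y)}=\int\frac{\phi_v(z-\mu)}{\phi_1(z)}\,\nu_y(dz),\qquad\nu_{\mu,v,y}(dz)\propto\frac{\phi_v(z-\mu)}{\phi_1(z)}\,\nu_y(dz).\tag{2}$$

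Let $\hat z(\mu,v,y)$ and $\Sigma(\mu,v,y)$ be the posterior mean and covariance. When the arguments are omitted, they are $(X\theta,v_\theta,y)$. The E-step computes

$$b(\theta)=\tfrac1m\mathbb E[X^\top\hat z],\qquad S(\theta)=\tfrac1m\mathbb E\big[\|\hat z\|^2+\operatorname{tr}\Sigma\big].$$

The M-step maximizes over $\vartheta\in\mathbb B$ the function

$$q(\vartheta\mid\theta)=-\frac{1+\gamma}2\log v_\vartheta-\frac{R(\vartheta)+\gamma}{2v_\vartheta},\qquad R(\vartheta)=S-2\langle b,\vartheta\rangle+\|\vartheta\|^2.\tag{3}$$

For $\gamma=0$ this is exactly EM for (1). A ridge $\gamma>0$ guards against a vanishing variance: it adds, with weight $\gamma$, a complete observation with $X=0$ and $\|z\|^2=m$. The update $M(\theta)$ is the unique solution in $\mathbb B$ of

$$b=\frac{S+(1+\gamma)\|M\|^2}{1+\|M\|^2}\,M.\tag{4}$$

So EM regresses the imputed responses on $X$ and rescales the result. It ascends

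$$L(\theta)=\mathbb E\,\ell(X\theta,v_\theta,y)-\tfrac{m\gamma}2\big(v_\theta^{-1}+\log v_\theta-1\big),\qquad L(0)=0.$$

At the finite-sample level we whiten the covariates once, setting $W=(\frac1m\mathbb E_nX^\top X)^{-1/2}$ and $\tilde X_i=X_iW$. Replacing $(\mathbb E,X)$ by $(\mathbb E_n,\tilde X)$ defines $b_n,S_n,M_n,L_n$. Every iteration uses the same samples.

**Trajectory-Relevant Quantities.** Let $a=\|\theta^*\|$ and $e=\theta^*/a$. We call $\mathbb Re$ the *axis*. Put

$$\theta_\perp=\theta-\langle\theta,e\rangle e,\qquad\operatorname{err}(\theta)=\frac{\|\theta_\perp\|}{\|\theta\|},\qquad h(\theta)=\frac{\|\theta_\perp\|}{1-\|\theta\|^2}.$$

Thus $\operatorname{err}(\theta)$ is the sine of the angle to the axis. If $\mathbb B$ carries the Poincaré metric, then $2h(\theta)$ is the hyperbolic sine of the distance from $\theta$ to the axis. In a plane through the axis, the level sets of $h$ are circular arcs joining $-e$ to $e$.

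Finally, write $L(\theta)=F(r,\rho)$, where $r=\|\theta\|$ and $\rho=\langle\theta,e\rangle/r$.

## 3 Population EM Updates

**Theorem 3.1 (EM Updates for Every Channel).** Let $\gamma\ge0$, $\theta\in\mathbb B$ and $\theta^+=M(\theta)$. Then

$$\frac{\theta^+_\perp}{1-\|\theta^+\|^2}=\kappa(\theta)\,\frac{\theta_\perp}{1-\|\theta\|^2},\qquad\kappa(\theta)=\frac{\mathbb E\operatorname{tr}\Sigma}{\mathbb E\operatorname{tr}\Sigma+\mathbb E\|\hat z-X\theta^+\|^2+m\gamma\|\theta^+\|^2}\in(0,1].\tag{5}$$

If $\theta_\perp\ne0$, then $\kappa(\theta)<1$, and $\theta^+$ is a positive multiple of

$$b(\theta)=\frac{\mathbb E\operatorname{tr}\Sigma}{m\,v_\theta}\,\theta+\frac{v_\theta}{m\,r}\,\partial_\rho F(r,\rho)\,e.\tag{6}$$

If $a<1$, then $\kappa(\theta)<1$ for every $\theta\neq0$.

The trajectory therefore stays in a half-plane bounded by the axis, and it crosses the arcs $\{h=\text{const}\}$ in one direction only. For $\gamma=0$, the denominator of $\kappa$ is the expected squared residual of the complete data. The numerator is the part of that residual due to not observing $z$.

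Identity (5), with $\kappa\le1$, does not require the E-step to use the correct laws $\nu_y$. For example, it holds in 2MLR when the mixing weights are wrong or are re-estimated at every step.

**Special cases.** Suppose $y$ determines $\|z\|$, as it does when $y=Uz$ for a latent orthogonal matrix $U$. Then $S\equiv1$, and for $\gamma=0$ equation (4) gives $M=b$. This is the usual unconstrained EM update, followed by the usual variance update $1-\|b\|^2$.

For $m=1$ and $y=|z|$, it reads

$$M(\theta)=\mathbb E\Big[\tanh\Big(\frac{y\langle x,\theta\rangle}{1-\|\theta\|^2}\Big)\,y\,x\Big].$$

If $a=1$ and $\|\theta\|\to1$, this tends to $\mathbb E[\,|\langle x,\theta^*\rangle|\operatorname{sgn}\langle x,\theta\rangle\,x]$, the noiseless update of Luo and Hashemi (2024). Their cycloid is thus the image under $M$ of the circle at infinity of the hyperbolic plane.

## 4 Population Level Analysis

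In this section $\gamma=0$ and $\theta^{t+1}=M(\theta^t)$. We say that a trajectory *succeeds* if $\liminf\|\theta^t\|>0$ and $\operatorname{err}(\theta^t)\to0$.

**Theorem 4.1 (Population Level Convergence).** For every channel and every $\theta^0\in\mathbb B$:

1. $\theta^t_\perp\to0$, and the trajectory either succeeds or tends to $0$.
2. If $k=1$, it succeeds.
3. If $k\ge2$, there is $r_0>0$, independent of $d$, such that it succeeds whenever some iterate satisfies $\|\theta^t\|\le r_0$ and $\langle\theta^t,\theta^*\rangle^k>0$.

For even $k$, a trajectory can therefore fail only by landing exactly on the hyperplane $e^\perp$, and a small random start succeeds almost surely. For odd $k\ge3$, at least one of the small random starts $\pm\theta^0$ succeeds almost surely.

**Proof Sketch of Theorem 4.1.** By (5) there is no fixed point off the axis, and the trajectory can approach the unit sphere only at $\pm e$. It remains to rule out collapse to the origin. Near the origin, the next proposition shows that EM turns toward the axis until $L>0=L(0)$. After that, ascent keeps it away from the origin.

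**Proposition 4.2 (Behavior near the Origin).** Uniformly in $\rho$,

$$F(r,\rho)=\lambda_k(a\rho r)^k+O(r^{k+1}).$$

If $k\ge2$, $r>0$ is small enough and $|\rho|\le\frac12$, then $\partial_\rho F(r,\rho)$ has the sign of $\rho^{k-1}$.

In the noiseless case the length is recovered too, whatever group acts on the response. Suppose we record $UX\theta^*$, where $U$ is chosen in any way from a compact group $\mathcal G\subset O(m)$. Enlarge $\mathcal G$ to contain $-I$, and let $y$ be the orbit of the record. This channel does not depend on how $U$ is chosen.

**Corollary 4.3 (Exact Recovery for Every Compact Group).** For this channel with $a=1$, we have $k=2$. Every trajectory that does not tend to $0$ satisfies $\min_\pm\|\theta^t\pm\theta^*\|\to0$. This includes every start with $\|\theta^0\|\le r_0$ and $\langle\theta^0,\theta^*\rangle\ne0$.

It matters that the variance is left free, even when its true value is known.

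**Proposition 4.4 (A Trap at the True Variance).** There is a binary channel with $m=1$, $a=1$ and $k=2$ for which the log-likelihood $w\mapsto\mathbb E\log Q(y\mid\langle x,w\rangle)$ on the unit sphere equals $\mathrm{const}-c\rho^2+O(\rho^4)$, where $\rho=\langle w,e\rangle$ and $c>0$.

For this channel the whole equator consists of local maxima. In high dimension they attract the gradient flow from all but an exponentially small fraction of starts.

## 5 Finite-sample Level Analysis

Let $\delta\in(0,\frac12)$, $D=d+\log\frac1\delta$, $\varepsilon=\sqrt{D/n}$ and $\theta^{t+1}=M_n(\theta^t)$. Throughout this section we assume one of the following conditions. Either one keeps the variance estimate away from zero.

- **(V1)** $\gamma>0$.
- **(V2)** $\gamma=0$, $a<1$, and with positive probability the support of $\nu_y$ is not all of $\mathbb R^m$.

**Theorem 5.1 (Convergence at the Finite-sample Level).** Let $Q$ be any channel with $k\le2$, and let $n\ge CD$. With probability at least $1-\delta$, for Lebesgue-almost every $\theta^0\in\mathbb B$ the iterates converge to a limit $\theta^\infty$ with

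$$\|\theta^\infty\|\ge c,\qquad\operatorname{err}(\theta^\infty)\le C\sqrt{\frac{d+\log(1/\delta)}n}.$$

If $k=1$, this holds for every $\theta^0\in\mathbb B$.

**Theorem 5.2 (Number of Iterations).** Each of the following holds with probability at least $1-\delta$.

1. If $k=1$, $n\ge CD$ and $\theta^0=0$, then $\operatorname{err}(\theta^t)\le C\varepsilon$ for all $t\ge1$.
2. Let $k=2$. Put $K=1$ if $y$ takes finitely many values, and $K=\log(n/\delta)$ otherwise. Let $n\ge CK^2D$, and draw $\theta^0$ uniformly from a sphere of radius $r_{\rm in}\le(\delta/n)^C$, independently of the data. Then $\operatorname{err}(\theta^t)\le C\varepsilon$ for all $t\ge C\log(1/r_{\rm in})$.

When $a<1$, the rate $\sqrt{d/n}$ cannot be improved, since it is the minimax rate even when $z$ is observed. By the lower bounds of Damian et al. (2024), one should not expect to remove the condition $k\le2$ at linear sample size.

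**Proof Sketch of Theorem 5.1.** The iterates depend on the data, so a deviation bound at a fixed $\theta$ is not enough. We prove a uniform bound. It needs no regularity of $Q$, because the posterior inherits its tails from the Gaussian law of $z$.

**Proposition 5.3 (Statistical Error).** There is a constant $\bar r\in[\frac12,1)$ with the following property. If $n\ge CD$, then with probability at least $1-\delta$, $M_n$ is an analytic map from $\mathbb B$ into $\{\|\theta\|\le\bar r\}$, and

$$\sup_{\|\theta\|\le\bar r}\big(\|M_n-M\|+|S_n-S|+|L_n-L|\big)\le C\varepsilon.$$

Away from the origin, the hyperbolic contraction survives this error.

**Proposition 5.4 (Contraction).** For each constant $r>0$ there is $\kappa_r<1$ such that, on the event of Proposition 5.3 and for small enough $\varepsilon$,

$$h(M_n(\theta))\le\kappa_r\,h(\theta)+C\varepsilon\quad\text{whenever }r\le\|\theta\|\le\bar r\text{ and }\|M_n(\theta)\|\ge r.$$

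Near the origin, sampling noise may create fixed points that point in wrong directions. We show that all of them are unstable. The sample Jacobian need not concentrate at $n=O(d)$. However, it is built from posterior variances, which are nonnegative, so truncation gives the one-sided bound that we need.

**Proposition 5.5 (Instability near the Origin).** There is a constant $r_1>0$ such that the following holds with probability at least $1-\delta$ when $n\ge CD$. If $k=1$, then $M_n$ has no fixed point with $\|\theta\|\le r_1$. If $k=2$, then $M_n(0)=0$, and at every fixed point with $\|\theta\|\le r_1$ the Jacobian of $M_n$ is invertible and has an eigenvalue greater than one.

By analyticity, every trajectory converges and almost none converges to an unstable point. The same proof tolerates a wrong link.

**Corollary 5.6 (Wrong Channel).** Let $\gamma>0$, and run EM with a channel $Q'$ in place of $Q$. Assume that the true law of $y$ has a bounded density relative to its law under $Q'$, and define $\zeta_j'$ from $Q'$. Suppose that either

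- $\mathbb E\langle\zeta_1',\zeta_1\rangle\ne0$, or
- $\zeta_1'=0$ and $\mathbb E\langle\zeta_2',\zeta_2\rangle>0$.

Then the almost-everywhere conclusion of Theorem 5.1 holds, with constants that also depend on $Q'$.

## 6 Examples

We report no simulations. The following channels show the reach of Theorem 5.1. Invertible instances are excluded by Assumption 2.2.

| Observation | Why $k\le2$ | Ridge needed when $a<1$? |
|---|---|---|
| $\pm z$ (2MLR) | $z^2$ is observed | No |
| A block with Markov-switching signs | $\Vert z\Vert^2$ is observed | No |
| A shuffled, cyclically shifted or rotated block | $\Vert z\Vert^2$ is observed | No |
| Censored or quantized $z$ | $y$ is monotone in $z$ | No |
| $\max_jz_j$ or $\arg\max_jz_j$ | $\mathbb E[z\mid y]\not\equiv0$ | No |
| A nonconstant polynomial of scalar $z$ | Damian et al. (2024) | No |
| $c_Jz$ plus Gaussian noise, with a latent label $J$ (a finite collinear mixture) | $\operatorname{Cov}(y^2,z^2)>0$ | Our proof uses it |

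Every row is also covered at $a=1$, with any $\gamma>0$. For the channel of Proposition 4.4, Theorem 5.2 gives constant accuracy with $O(d)$ samples in $O(\log d)$ iterations, although the exact likelihood on the sphere traps a random start.

## 7 Conclusion

The cycloid is special to the sign flip, but the hyperbolic contraction (5) holds for every channel. It yields one global convergence theorem for EM across all Gaussian single-index models of generative exponent at most two, at linear sample size.

Three limits remain. In general we recover the line through $\theta^*$, which leaves its sign and length as a one-dimensional likelihood problem. Our constants depend on the channel and do not give sharp thresholds for $n/d$. For $k\ge3$ our result is at the population level only.

---

# Appendix

Appendix A collects the probabilistic tools, and Appendix B derives the updates. Appendices C, D and E prove the results of Sections 3, 4 and 5.

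## A Lemmas: Moments, Expansions, Uniform Deviations

Define $\omega(y)\ge1$ by $\omega^2=1+\log\int e^{\|z\|^2/4}\,d\nu_y$. For every channel,

$$\mathbb E\exp(\omega^2)=2^{m/2}\exp(1).$$

We discard the null set where $\omega=\infty$.

**Lemma A.1 (Posterior Moments).** The function $\ell$ and all posterior moments are real analytic in $(\mu,v)\in\mathbb R^m\times(0,2)$, and

$$\nabla_\mu\ell=(\hat z-\mu)/v,\qquad\nabla_\mu\hat z=\Sigma/v.\tag{7}$$

Fix $v_0>0$, let $v\in[v_0,1]$ and put $B=\omega+\|\mu\|$. Then

$$|\ell|\le CB^2,\qquad\int\|z\|^j\,d\nu_{\mu,v,y}\le C_jB^j,\qquad\|\partial_v\hat z\|\le CB^3.$$

Every partial derivative of $\ell$, or of a posterior moment, is bounded by a constant times a power of $B$.

*Proof.* Let $g(z)=\exp\big(\langle\mu,z\rangle/v-(v^{-1}-1)\|z\|^2/2\big)$. The posterior is proportional to $g\,\nu_y$, and

$$e^\ell=v^{-m/2}e^{-\|\mu\|^2/2v}\int g\,d\nu_y.$$

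The integral is a Laplace transform of $(z,\|z\|^2)$. For $v<2$ it is evaluated in the interior of its domain, which gives analyticity and (7).

By Jensen's inequality, $\int\|z\|^2d\nu_y\le4\omega^2$. A second use of Jensen's inequality gives $\int g\,d\nu_y\ge e^{-CB^2}$. In the other direction,

$$g(z)\,e^{\|z\|^2/8}\le e^{2\|\mu\|^2/v_0^2}\,e^{\|z\|^2/4}.$$

Hence $|\ell|\le CB^2$ and $\int e^{\|z\|^2/8}d\nu_{\mu,v,y}\le e^{CB^2}$. Markov's inequality then gives the moment bounds. Each derivative is a polynomial in $\mu$, $1/v$ and posterior moments. In particular, $\partial_v\hat z=\operatorname{Cov}(z,\|z-\mu\|^2)/(2v^2)$. ∎

Lemma A.1 justifies all the differentiations and Gaussian integrations by parts below. It also shows that $L$, $S$ and $b$ are Lipschitz on each ball of radius less than one, with constants independent of $d$. Scalar population quantities depend only on $(\langle\theta,e\rangle,\|\theta_\perp\|)$, so constants obtained by compactness are independent of $d$ too.

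We use Mehler's formula: for $|s|<1$,

$$\mathcal K_s(z,u):=\frac{\phi_{1-s^2}(z-su)}{\phi_1(z)}=\sum_{j\ge0}\frac{s^j}{j!}\langle H_j(z),H_j(u)\rangle.\tag{8}$$

This is the density of a standard Gaussian pair with correlation $s$, relative to an independent pair.

For a unit vector $w$, we have $\mathbb E[H_j(Xw)\mid z,y]=\langle\theta^*,w\rangle^jH_j(z)$. Therefore

$$\mathbb E\langle\zeta_j(y),H_j(Xw)\rangle=j!\,\lambda_j\,\langle\theta^*,w\rangle^j.\tag{9}$$

At $\theta=0$ the posterior is $\nu_y$, so $S(0)=1$ and $b(0)=\lambda_1\theta^*/m$. Thus $M(0)=0$ if and only if $k\ge2$. In that case $\hat z(0,1,y)=0$ and $\Sigma(0,1,y)=I+\zeta_2(y)$. Since $\mathbb E\zeta_2=0$, equation (9) gives

$$\tfrac1m\mathbb E\big[X^\top\Sigma(0,1,y)X\big]=J:=I+\lambda\,ee^\top,\qquad\lambda:=2\lambda_2a^2/m.\tag{10}$$

**Lemma A.2 (Uniform Deviations).** Let $f(\mu,\mu',\tau,y)$ be defined for $\mu,\mu'\in\mathbb R^m$ and for $\tau$ in a convex subset of $[-1,1]^2$. Put $B=\omega+\|\mu\|+\|\mu'\|$. Suppose that $|f|\le AB^2$, and that $f$ is locally Lipschitz in $(\mu,\mu',\tau)$ with local constant at most $AB^p$. If $n\ge D$, then with probability at least $1-\delta$,

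$$\sup_{\|\theta\|,\|u\|\le2,\ \tau}\big|(\mathbb E_n-\mathbb E)f(X\theta,Xu,\tau,y)\big|\le C\varepsilon.$$

Moreover, $\mathbb Ef$ is $C$-Lipschitz in $(\theta,u,\tau)$. Here $C$ depends only on $A$, $p$ and $m$.

*Proof.* Write $\iota=(\theta,u,\tau)$, and let $f_\iota$ and $B_\iota$ be the corresponding random variables. Since $B$ is convex in $(\mu,\mu')$,

$$|f_\iota-f_{\iota'}|\le A(B_\iota+B_{\iota'})^p\big(\|X(\theta-\theta')\|+\|X(u-u')\|+\|\tau-\tau'\|\big).\tag{11}$$

Each $B_\iota$ is sub-Gaussian with bounded norm. Hence $\|f_\iota\|_{L^l}\le Cl$ for all $l\ge1$, and $\|f_\iota-f_{\iota'}\|_{L^4}\le C\|\iota-\iota'\|$. The second bound proves the Lipschitz claim.

*Step 1: chaining.* Let $j_*=\lceil(p+1)\log_2(1/\varepsilon)\rceil$. For $0\le j\le j_*$, take a $2^{-j}$-net of the index set with at most $e^{C(j+1)d}$ points. Link each point of level $j\ge1$ to a nearest point of level $j-1$.

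Let $Z$ be the increment of $f$ along a link of level $j$, or the value of $f$ at a point of level $j=0$. By Cauchy–Schwarz, for $l\ge2$,

$$\mathbb E|Z|^l\le(\mathbb EZ^4)^{1/2}\big(\mathbb E|Z|^{2l-4}\big)^{1/2}\le l!\,C^l\,4^{-j}.$$

Apply Bernstein's inequality at confidence level $e^{-C(j+1)D}$, and take a union bound. With probability at least $1-\delta/2$, all these variables satisfy

$$|(\mathbb E_n-\mathbb E)Z|\le C\big(2^{-j}\sqrt{j+1}\,\varepsilon+(j+1)\varepsilon^2\big).$$

Summing over levels bounds the deviation on the finest net by $C(\varepsilon+(j_*+1)^2\varepsilon^2)\le C\varepsilon$.

*Step 2: the remainder.* For a fixed set $\mathcal I\subset[n]$ and a fixed unit vector $u$, Chernoff's bound gives

$$\mathbb P\Big(\sum_{i\in\mathcal I}(\omega_i^2+\|X_iu\|^2)>C(|\mathcal I|+x)\Big)\le e^{-x}.$$

Take a union bound over a $\frac12$-net of the sphere, and over $\mathcal I=[n]$ and the at most $(3n/D)^D$ sets of size at most $D$. With probability at least $1-\delta/2$, for all $\iota$,

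$$\sum_{i\le n}B_{\iota,i}^2\le Cn,\qquad\max_{|\mathcal I|\le D}\sum_{i\in\mathcal I}B_{\iota,i}^2\le CD\log(3n/D).$$

Given $\iota$, let $\iota'$ be a nearest point of the finest net. By the first bound, at most $D$ samples have $B_\iota+B_{\iota'}>C'/\varepsilon$. By the second bound, these samples contribute at most $C\varepsilon^2\log(3/\varepsilon^2)\le C\varepsilon$ to $\mathbb E_n|f_\iota-f_{\iota'}|$. By (11) and the first bound, the other samples contribute at most $C\varepsilon^{-p}2^{-j_*}\le C\varepsilon$. Finally, $|\mathbb Ef_\iota-\mathbb Ef_{\iota'}|\le C\varepsilon$. ∎

We also quote two results on iterations.

**(F1)** (Absil et al., 2005, Theorem 3.2, whose proof is local.) Let $f$ be real analytic on an open set, and let $x_t$ stay in a compact subset. Suppose that $f(x_{t+1})-f(x_t)\ge c\|\nabla f(x_t)\|\,\|x_{t+1}-x_t\|$, and that $f(x_{t+1})=f(x_t)$ implies $x_{t+1}=x_t$. Then $x_t$ converges.

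**(F2)** (Shub, 1987, Theorem III.7.) Let $\bar x$ be a fixed point of a smooth local diffeomorphism of $\mathbb R^d$, at which the Jacobian has an eigenvalue of modulus greater than one. Then $\bar x$ has an open neighborhood $\mathcal U$ such that the points whose forward orbits stay in $\mathcal U$ lie in a $C^1$ submanifold of dimension less than $d$.

## B Derivations for EM Update Rules

Everything in this appendix also holds at the finite-sample level, because $\mathbb E_n\tilde X^\top\tilde X=mI=\mathbb EX^\top X$. Expanding the square gives, for all $\vartheta\in\mathbb R^d$,

$$mR(\vartheta)=\mathbb E\int\|z-X\vartheta\|^2\,d\nu_{X\theta,v_\theta,y}=\mathbb E\operatorname{tr}\Sigma+\mathbb E\|\hat z-X\vartheta\|^2.\tag{12}$$

So $mq(\vartheta\mid\theta)$ is the penalized expected complete log-likelihood, up to a constant. Jensen's inequality and differentiation of (2) give the usual relations

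$$L(\vartheta)-L(\theta)\ge m\big[q(\vartheta\mid\theta)-q(\theta\mid\theta)\big],\qquad\nabla L(\theta)=m\,\nabla_\vartheta q(\theta\mid\theta).\tag{13}$$

The posterior is equivalent to $\nu_y$, so Assumption 2.2 gives $\mathbb E\operatorname{tr}\Sigma>0$. Taking $\vartheta=b$ in (12) yields $S>\|b\|^2$. The sample version of this strict inequality holds as soon as one $\nu_{y_i}$ is not a point mass.

**Lemma B.1 (The M-step).** Let $S>0$ and $\|b\|^2\le S$, with strict inequality if $\gamma=0$. Then (3) has a unique maximizer $\vartheta=\Psi(b,S)$, which is the unique solution of (4) in $\mathbb B$. With $\tilde R=R(\vartheta)+\gamma\|\vartheta\|^2>0$, it satisfies

$$\frac{\vartheta}{v_\vartheta}=\frac b{\tilde R},\qquad-\nabla^2q(\vartheta)=\frac{\tilde R\,I+2(1+\gamma)\vartheta\vartheta^\top}{v_\vartheta^2}\succ0.\tag{14}$$

The map $\Psi$ is analytic. For $S$ in a compact subset of $(0,\infty)$, its first two derivatives are bounded independently of $d$. If $\gamma>0$, then $\|\vartheta\|\le\bar r$ for some $\bar r<1$ depending only on $\gamma$.

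*Proof.* We have $R(\vartheta)=S-\|b\|^2+\|b-\vartheta\|^2$. Hence $\tilde R>0$ everywhere, and $q\to-\infty$ at the unit sphere, so a maximizer exists. Direct differentiation gives

$$v_\vartheta^2\,\nabla q=v_\vartheta b-\big(R(\vartheta)+\gamma\|\vartheta\|^2\big)\vartheta.$$

At a critical point, $\vartheta$ is therefore a positive multiple of $b$. This gives (4) and the first part of (14). Differentiating again and using $b\vartheta^\top=\vartheta b^\top$ gives the second part.

By (4), $r=\|\vartheta\|$ solves $g(r)=\|b\|$, where

$$g(r)=\frac{r\,(S+(1+\gamma)r^2)}{1+r^2},\qquad g'(r)=\frac{S(1-r^2)+(1+\gamma)(3r^2+r^4)}{(1+r^2)^2}.$$

On $[0,1]$, both $g'(r)$ and $g(r)/r$ are at least $\min(S,1)/4$. This proves uniqueness. These two numbers are the eigenvalues of the Jacobian of the right side of (4), so the implicit function theorem gives the claims about $\Psi$.

Finally, $g'\le S+4(1+\gamma)$ and $g(1)-\|b\|\ge\frac12[(\sqrt S-1)^2+\gamma]$. Thus

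$$1-r\ge\frac{(\sqrt S-1)^2+\gamma}{2S+8(1+\gamma)}.$$

For $\gamma>0$, the right side has a positive infimum over $S>0$. ∎

By (13), $L(M(\theta))\ge L(\theta)$, with equality only at fixed points. Fixed points are stationary points of $L$.

## C Proofs for Population EM Updates

**Proof of Theorem 3.1.** Write $v=v_\theta$.

*The contraction law.* Let $u\perp e$ be a unit vector. Then $Xu\sim\mathcal N(0,I_m)$ is independent of $(X(I-uu^\top),y)$. Stein's identity and (7) give

$$m\langle b,u\rangle=\mathbb E\langle Xu,\hat z(X\theta,v,y)\rangle=\langle\theta,u\rangle\,\mathbb E\operatorname{tr}\Sigma/v.$$

Hence $b_\perp=\mathbb E[\operatorname{tr}\Sigma]\,\theta_\perp/(mv)$. Substitute this in (14), and evaluate $\tilde R$ by (12). The result is (5).

*Formula (6).* We have shown that $b=\frac{\mathbb E\operatorname{tr}\Sigma}{mv}\theta+\beta e$ for some scalar $\beta$. Let $\theta_\perp\ne0$, and let $w'$ be a unit vector in $\operatorname{span}\{\theta,e\}$ orthogonal to $\theta$. Moving $\theta$ along $w'$ leaves $r$ and $v$ unchanged to first order. By (7),

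$$\beta\langle e,w'\rangle=\langle b,w'\rangle=\frac vm\mathbb E\langle Xw',\nabla_\mu\ell\rangle=\frac vm\langle\nabla L,w'\rangle=\frac v{mr}\,\partial_\rho F\,\langle e,w'\rangle.$$

Since $\langle e,w'\rangle\ne0$, this proves (6).

*Strictness.* The function $\mu\mapsto\hat z(\mu,v,y)$ determines $\nu_y$, because it determines the Laplace transform of $e^{-(1/v-1)\|z\|^2/2}\nu_y$ up to a constant factor. By Assumption 2.2, this function cannot be the same for almost all $y$.

Suppose $\kappa(\theta)=1$. Then $\hat z(X\theta,v,y)=X\theta^+$ almost surely. There are two cases.

- Let $a<1$ and $\theta\ne0$. The law of $(X,y)$ has the positive density $e^{\ell(X\theta^*,1-a^2,y)}$ relative to the product of its marginals. So for almost every $y$ the identity holds for almost every $X$, and by continuity for every $X$. Then $\hat z(\cdot,v,y)$ does not depend on $y$, a contradiction.
- Let $a=1$ and $\theta_\perp\ne0$. Write $\theta^+=c_1\theta+c_2e$. Given $(z,y)$, the vector $X\theta$ has a positive density. So almost surely $\hat z(\mu,v,y)=c_1\mu+c_2z$ for all $\mu$. If $c_2=0$, we reach the same contradiction. If $c_2\ne0$, then $z$ is a function of $y$, contrary to Assumption 2.2. ∎

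## D Proofs at the Population Level

**Proof of Proposition 4.2.** By (2) and (8), the $j$-th derivative of $r\mapsto e^{\ell(ru,1-r^2,y)}$ at $0$ is $\langle\zeta_j(y),H_j(u)\rangle$. This vanishes for $1\le j<k$. So the derivatives of $r\mapsto\ell(ru,1-r^2,y)$ at $0$ vanish below order $k$, and the $k$-th equals $\langle\zeta_k,H_k(u)\rangle$. Take $u=X\theta/\|\theta\|$ and use (9) to get

$$\partial_r^jF(0,\rho)=0\quad(0\le j<k),\qquad\partial_r^kF(0,\rho)=k!\,\lambda_k(a\rho)^k.\tag{15}$$

Taylor's theorem, with the remainder bounded by Lemma A.1, gives the first claim.

Now let $u$ be a standard Gaussian vector independent of $(z,y)$. For $|r|,|\rho|\le\frac12$,

$$F(r,\rho)=\mathbb E\big[\ell(ru,1-r^2,y)\,\mathcal K_{a\rho}(z,u)\big].$$

This function is smooth on the square. Indeed, after integration over $u$, each derivative of the integrand is bounded by a polynomial in $\omega$ and $\|z\|$. By (8), for $1\le j<k$,

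$$\partial_\rho^jF(r,0)=a^j\,\mathbb E\big[\ell(ru,1-r^2,y)\langle\zeta_j(y),H_j(u)\rangle\big]=0.$$

Hence $\partial_\rho F(r,\rho)=\partial^k_\rho F(r,\rho')\,\rho^{k-1}/(k-1)!$ for some $\rho'$ between $0$ and $\rho$. By (15), $\partial_\rho^kF(r,\rho')=k!\lambda_ka^kr^k+O(r^{k+1})$ uniformly in $\rho'$. This is positive for small $r>0$. ∎

**Proof of Theorem 4.1.** *Parts 1 and 2.* Let $\bar\theta\in\mathbb B$ be a limit point of the trajectory. Since $L(\theta^t)$ is nondecreasing and $M$ is continuous, $L(M(\bar\theta))=L(\bar\theta)$. So $\bar\theta$ is a fixed point, and by Theorem 3.1 it lies on the axis. Limit points on the unit sphere also lie on the axis, because (5) gives

$$\|\theta^t_\perp\|\le h(\theta^0)\,(1-\|\theta^t\|^2).\tag{16}$$

Hence $\theta^t_\perp\to0$. If $0$ is not a limit point, the trajectory succeeds.

Suppose $0$ is a limit point. Then $M(0)=0$, so $k\ge2$; this proves part 2. Also $L(\theta^t)\uparrow0$, so every limit point in $\mathbb B$ has $L=0$. By Proposition 4.2 with $\rho=\pm1$, there is $r>0$ such that no limit point has $0<\|\theta\|\le r$.

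Take any $r'\in(0,r)$ small enough that $\|\theta\|\le r'$ implies $\|M(\theta)\|\le r$. Only finitely many iterates have norm in $[r',r]$. So from some time on, the trajectory stays in the ball of radius $r'$. Thus $\theta^t\to0$.

*Part 3.* By Proposition 4.2, choose $r_*\le\frac12$ so that the following hold whenever $0<r\le r_*$ and $\rho^k>0$:

- if $|\rho|\ge\frac12$, then $F>0$;
- if $|\rho|\le\frac12$, then $\partial_\rho F$ has the sign of $\rho$.

In the second case, (6) shows that the next cosine $\rho^+$ satisfies $\rho^+/\rho>1$. Choose $r_0\le r_*/2$ so that $\|\theta\|\le2r_0$ implies $\|M(\theta)\|\le r_*$.

Restart the clock so that $\|\theta^0\|\le r_0$ and $\rho_0^k>0$, where $\rho_t$ is the cosine of $\theta^t$. Suppose that $L(\theta^t)\le0$ for all $t$. We claim that $0<\|\theta^t\|\le r_*$ and $\rho_t/\rho_0\ge1$ for all $t$.

If this holds at time $t$, then $L(\theta^t)\le0$ forces $|\rho_t|<\frac12$. So $\rho_{t+1}/\rho_t>1$, and $\theta^{t+1}_\perp\neq0$ by (5). By (16),

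$$\|\theta^t\|\le\tfrac2{\sqrt3}\|\theta^t_\perp\|\le\tfrac2{\sqrt3}h(\theta^0)\le2r_0.$$

Hence $\|\theta^{t+1}\|\le r_*$, which completes the induction.

Now $\|\theta^t\|\le2\|\theta_\perp^t\|\to0$, while $\rho_t^k\ge\rho_0^k>0$. Proposition 4.2 gives $L(\theta^t)>0$ for large $t$, a contradiction. So $L$ becomes positive at some time, and the trajectory cannot tend to $0$. ∎

**Proof of Corollary 4.3.** Here $\nu_y$ is the invariant law on the orbit of $z$. Since $H_j(Uz)=U^{\otimes j}H_j(z)$, we have $\zeta_j=\Pi_jH_j(z)$, where $\Pi_j=\int_{\mathcal G}U^{\otimes j}dU$ is an orthogonal projection. It vanishes for odd $j$, because $-I\in\mathcal G$. Also $\operatorname{tr}\zeta_2=\|z\|^2-m$, so $k=2$.

At $\theta=\alpha e$ we have $X\theta=\alpha z$. Then (8) gives

$$e^{\ell(\alpha z,1-\alpha^2,y)}=\sum_{j\text{ even}}\frac{\alpha^j}{j!}\,\|\Pi_jH_j(z)\|_F^2.$$

So $\frac d{d\alpha}L(\alpha e)$ has the sign of $\alpha$, and $0$ is the only fixed point in $\mathbb B$. A successful trajectory therefore has no limit point in $\mathbb B$. Thus $\|\theta^t\|\to1$, and $\theta_\perp^t\to0$ by Theorem 4.1. ∎

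**Proof of Proposition 4.4.** Let $y\in\{0,1\}$, with $\mathbb P(y=1\mid z)=p(z)=(1+e^{-\psi(z)})^{-1}$ and

$$\psi(z)=\mathbf 1\{|z|>1\}+N^2\,\mathbf 1\{|z|<1/N\}.$$

Since $\log Q(y\mid u)=y\psi(u)-\log(1+e^{\psi(u)})$, the log-likelihood on the sphere is

$$\mathrm{const}+\sum_{j\ge1}\frac{\rho^j}{j!}\,\mathbb E[pH_j]\,\mathbb E[\psi H_j].$$

The odd terms vanish. As $N\to\infty$, $\mathbb E[pH_2]$ tends to a positive multiple of $\mathbb E(z^2-1)_+$, while $\mathbb E[\psi H_2]\to-\infty$. For large $N$, the coefficient of $\rho^2$ is therefore negative. Finally, $\zeta_1=0$ by symmetry and $\mathbb E[yH_2(z)]\ne0$, so $k=2$. ∎

## E Proofs at the Finite-sample Level

We intersect a bounded number of events. Replacing $\delta$ by a fixed fraction of itself changes only the constants. The condition $n\ge CD$ makes $\varepsilon$ smaller than any required constant. Lemma A.2 with $f=\langle\mu,\mu'\rangle$ gives

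$$\|W-I\|\le C\varepsilon.\tag{17}$$

### E.1 Statistical Error and Contraction

**Proof of Proposition 5.3.** With probability at least $1-e^{-cn}$, some $\nu_{y_i}$ is not a point mass. Then Lemmas A.1 and B.1 show that $M_n$ is defined and analytic on $\mathbb B$.

*The radius $\bar r$.* Under (V1), it is supplied by Lemma B.1.

Under (V2), let $f(\mu,y)=\operatorname{dist}(\mu,\operatorname{supp}\nu_y)^2$. The distance is at most $\|\mu\|+2\omega$, so Lemma A.2 applies. Since $a<1$, the law of $(X,y)$ is equivalent to the product of its marginals. Hence $\mathbb Ef(X\vartheta,y)>0$ for $\vartheta\ne0$, and by compactness it is at least $c$ on $\frac12\le\|\vartheta\|\le1$.

Let $\vartheta=M_n(\theta)$ have norm at least $\frac12$. By (12), Lemma A.2 and (17), the sample residual satisfies

$$R(\vartheta)\ge\tfrac1m\mathbb E_nf(\tilde X\vartheta,y)\ge c.$$

Also $\|b_n\|\le1+\sqrt{R(\vartheta)}$, because $R(\vartheta)\ge\|b_n-\vartheta\|^2$. Now (14) gives $v_\vartheta=R(\vartheta)\|\vartheta\|/\|b_n\|\ge c$. This yields $\bar r$.

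*The deviations.* Apply Lemma A.2, with $\tau=v\in[1-\bar r^2,1]$, to the three functions

$$\langle\mu',\hat z\rangle,\qquad\|\hat z\|^2+\operatorname{tr}\Sigma,\qquad\ell.$$

Lemma A.1 verifies its hypotheses. Evaluate at $(W\theta,Wu,v_\theta)$ for unit vectors $u$, and remove $W$ from the expectations using (17). This bounds $\|b_n-b\|$, $|S_n-S|$ and $|L_n-L|$ by $C\varepsilon$.

On $\|\theta\|\le\bar r$, the function $S$ is bounded above and away from zero. The domain of $\Psi$ is convex, so Lemma B.1 gives $\|M_n-M\|\le C\varepsilon$. ∎

**Proof of Proposition 5.4.** For small $\varepsilon$, we have $r/2\le\|M(\theta)\|\le(1+\bar r)/2$.

Under (V1), formula (5) gives $\kappa(\theta)\le C/(C+m\gamma r^2/4)<1$. Under (V2), $\kappa$ is continuous and less than one on $r\le\|\theta\|\le\bar r$, by Theorem 3.1. In both cases $\kappa(\theta)\le\kappa_r<1$.

Since $h$ is Lipschitz on the ball of radius $(1+\bar r)/2$,

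$$h(M_n(\theta))\le h(M(\theta))+C\varepsilon\le\kappa_rh(\theta)+C\varepsilon.\qquad∎$$

### E.2 Instability near the Origin

**Proof of Proposition 5.5.** If $k=1$, then $\|M(0)\|\ge c$. So $\|M_n(\theta)-\theta\|\ge c-Cr_1-C\varepsilon>0$ whenever $\|\theta\|\le r_1$, for $r_1$ and $\varepsilon$ small.

Let $k=2$. Then $\hat z(0,1,y_i)=0$ for all $i$, so $M_n(0)=0$. Let $\theta$ be a fixed point with $\|\theta\|\le r_1\le\frac12$. Differentiating $\nabla_\vartheta q(M_n(\theta)\mid\theta)=0$ shows that the Jacobian of $M_n$ at $\theta$ is $A^{-1}V$, as in Dempster et al. (1977). Here $A=-\nabla_\vartheta^2q$, and $mV$ is the sample average of the posterior covariance of the complete score $\nabla_\theta\log\phi_{v_\theta}(z-\tilde X\theta)$.

By (14), Proposition 5.3 and $S(0)=1$,

$$\|A-I\|\le C(r_1+\varepsilon).$$

For a unit vector $u$, computing the score gives

$$u^\top Vu=\mathbb E_n\,\chi\big(\tilde X\theta,\tilde Xu,(v_\theta,\langle\theta,u\rangle),y\big),$$

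where

$$\chi(\mu,\mu',(v,s),y)=\frac1m\operatorname{Var}_{z\sim\nu_{\mu,v,y}}\Big[\frac{\langle\mu',z\rangle}v-\frac{s\,\|z-\mu\|^2}{v^2}\Big]\ge0.$$

For $T\ge1$ put $\chi_T=\chi/(1+\chi/T)$, so that $\chi-\chi^2/T\le\chi_T\le\min(\chi,T)$. By Lemma A.1, $\chi$ and its gradient are bounded by a constant times a power of $B$. So Lemma A.2 applies to $\chi_T$. For the same reason $\mathbb E\chi^2\le C$, and $\mathbb E\chi$ is Lipschitz in the parameters.

At $\theta=0$ and $W=I$, equation (10) gives $\mathbb E\chi=u^\top Ju$. Hence, uniformly in $\theta$ and $u$,

$$u^\top Vu\ge\mathbb E_n\chi_T\ge u^\top Ju-C/T-Cr_1-C_T\,\varepsilon.$$

Let $\eta=\min(\lambda,1)/20$. Choose $T$ large, then $r_1$ and $\varepsilon$ small, so that $\|A-I\|\le\eta$ and $V\succeq J-\eta I$. Then $A^{-1}V$ is similar to a positive definite matrix. Its largest eigenvalue is at least

$$\frac{e^\top Ve}{e^\top Ae}\ge\frac{1+\lambda-\eta}{1+\eta}>1.\qquad∎$$

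### E.3 Convergence from Almost Every Start

**Proof of Theorem 5.1.** Fix a sample in the events of Propositions 5.3 and 5.5.

*Step 1: every trajectory converges.* In this step the constants may depend on the sample. All iterates after $\theta^0$ lie in the compact ball of radius $\bar r$. On that ball, $q(\cdot\mid\theta)$ depends smoothly on $\theta$ and has a unique, nondegenerate maximizer. By compactness and (13),

$$L_n(\theta^{t+1})-L_n(\theta^t)\ge c\|\theta^{t+1}-\theta^t\|^2,\qquad\|\nabla L_n(\theta^t)\|\le C\|\theta^{t+1}-\theta^t\|.$$

Since $L_n$ is analytic, (F1) shows that $\theta^t$ converges. Its limit $\theta^\infty$ is a fixed point.

*Step 2: limits away from the origin are accurate.* If $\|\theta^\infty\|\ge r_1$, Proposition 5.4 gives $h(\theta^\infty)\le C\varepsilon/(1-\kappa_{r_1})$. Hence $\operatorname{err}(\theta^\infty)\le h(\theta^\infty)/r_1\le C\varepsilon$. For $k=1$ there is no other case, by Proposition 5.5.

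*Step 3: other limits occur only on a null set.* Let $k=2$. We follow Lee et al. (2019), using analyticity in place of global invertibility.

The Jacobian determinant of $M_n$ is analytic on $\mathbb B$ and is nonzero at $0$. So it vanishes only on a null set. Off that set, $M_n$ is a local diffeomorphism. It follows that preimages of null sets under $M_n$ are null.

Cover the compact set of fixed points with $\|\theta\|\le r_1$ by finitely many neighborhoods from (F2). A trajectory that converges to such a point eventually stays in one of these neighborhoods. Some iterate therefore lies in one of finitely many null submanifolds. The corresponding starting points form a countable union of null sets. ∎

**Proof of Corollary 5.6.** Define $\omega'$ from the conditional laws $\nu'_y$ of $Q'$. The bounded density gives $\mathbb E\exp(\omega'^2)\le C$, which is all that Lemmas A.1 and A.2 use.

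Under either hypothesis, $\nu_y'$ differs from the point mass at $0$ with positive probability. So $S>0$, and $S_n>0$ with probability at least $1-e^{-cn}$. Since $\gamma>0$, Lemma B.1 applies. Identity (5) and Propositions 5.3 and 5.4 under (V1) need nothing more.

It remains to check Proposition 5.5. Under the first hypothesis, $b(0)=\frac1m\mathbb E\langle\zeta_1',\zeta_1\rangle\,\theta^*\ne0$, so the case $k=1$ applies. Under the second, $M_n(0)=0$, the matrix $A$ is close to $S(0)I$, and the matrix in (10) becomes

$$S(0)\,I+\tfrac1m\mathbb E\langle\zeta_2',\zeta_2\rangle\,\theta^*\theta^{*\top}.$$

The case $k=2$ then applies with a small enough $\eta$. The proof of Theorem 5.1 is unchanged. ∎

### E.4 Number of Iterations

**Proof of Theorem 5.2.** We begin with an observation. Suppose that $L(\theta^{t_0})\ge c$ for some $t_0\ge1$. By ascent of $L_n$ and Proposition 5.3, $L(\theta^t)\ge c/2$ for all $t\ge t_0$. Since $L$ is Lipschitz and $L(0)=0$, these iterates have norm at least a constant $r$. Proposition 5.4 then gives

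$$\operatorname{err}(\theta^t)\le C\kappa_r^{\,t-t_0}\,h(\theta^{t_0})+C\varepsilon\qquad(t\ge t_0).\tag{18}$$

If $k=1$ and $\theta^0=0$, then $\|\theta^1-M(0)\|\le C\varepsilon$. The point $M(0)$ lies on the axis and has $L(M(0))>0$. So (18) with $t_0=1$ proves part 1.

For part 2, keep $\eta=\min(\lambda,1)/20$.

*Step 1: a relative error bound.* For $0\le r\le\frac12$, define

$$f(\mu,\mu',r,y)=\langle\mu',\hat z(r\mu,1-r^2,y)\rangle/r.$$

Since $\hat z(0,1,y)=0$, the function $f$ is the average over $[0,r]$ of the derivative of its numerator. So $f$ extends smoothly to $r=0$, where it equals $\langle\mu',\Sigma(0,1,y)\mu\rangle$. Its gradient is bounded by a constant times a power of $B$. Lemma A.1 gives two further bounds:

- If $r\|\mu\|\ge1$, then $\|\hat z\|\le C(\omega+r\|\mu\|)\le Cr\omega\|\mu\|$.
- If $r\|\mu\|\le1$, then integrating the derivative gives $\|\hat z\|\le Cr(\omega^2\|\mu\|+\omega^3)$.

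In both cases $|f|\le C\omega^2B^2$.

If $y$ takes finitely many values, then $\omega$ is bounded. So for either value of $K$, we have $\mathbb P(\omega^2>CK)\le\delta/n$. With probability at least $1-\delta$, every sample has $\omega_i^2\le CK$.

Apply Lemma A.2 to $K^{-1}f\,\mathbf 1\{\omega^2\le CK\}$. By Cauchy–Schwarz, the truncation changes $\mathbb Ef$ by at most $C/\sqrt n$. For unit vectors $w,u$,

$$\langle u,b_n(rw)\rangle=\tfrac rm\,\mathbb E_nf(XWw,XWu,r,y).$$

The gradient bound makes $\mathbb Ef$ Lipschitz, with a constant independent of $K$. So (10) and (17) give

$$\|b_n(\theta)-J\theta\|\le C(K\varepsilon+\|\theta\|)\,\|\theta\|.$$

By (4), $M_n=\big(1+O(\varepsilon+\|\theta\|)\big)\,b_n$ near the origin. Since $n\ge CK^2D$, there is a constant $r_2>0$ such that

$$\|M_n(\theta)-J\theta\|\le\eta\|\theta\|\qquad\text{for }\|\theta\|\le r_2.\tag{19}$$

*Step 2: entering a cone.* Let $\hat J$ be the Jacobian of $M_n$ at $0$. It equals $V/S_n(0)$, so it is symmetric, and (19) gives $\|\hat J-J\|\le\eta$. Its top eigenvalue is at least $1+\lambda-\eta$, and the others lie in $[1-\eta,1+\eta]$. Its top unit eigenvector $\hat e$ satisfies $\|\hat e_\perp\|\le\eta/(\lambda-\eta)\le1/19$.

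With probability at least $1-\delta$ over the start, $|\langle\theta^0,\hat e\rangle|\ge r_{\rm in}\delta/\sqrt d$. So for some $T_0\le C\log(d/\delta)$,

$$\hat J^{T_0}\theta^0=s\,\hat e+x,\qquad|s|\ge20\,r_{\rm in},\qquad\|x\|\le|s|/20.$$

We have $\|\tilde X_i\|^2\le nm$ and $\omega_i^2\le Cn$. Lemmas A.1 and B.1 therefore give the crude bound $\|M_n(\theta)-\hat J\theta\|\le n^C\|\theta\|^2$ for $\|\theta\|\le r_2$. By induction, as long as $(2+\lambda)^tr_{\rm in}\le r_2$,

$$\|\theta^t\|\le(2+\lambda)^tr_{\rm in},\qquad\|\theta^t-\hat J^t\theta^0\|\le n^C(2+\lambda)^{2t}r_{\rm in}^2.$$

Take the exponent in the bound on $r_{\rm in}$ large enough. Then at time $T_0$ the last error is at most $r_{\rm in}$, and $\|\theta^{T_0}\|$ is below any prescribed constant. Write $\alpha_t=|\langle\theta^t,e\rangle|$. It follows that $\alpha_{T_0}\ge r_{\rm in}$, and that $\theta^{T_0}$ lies in the cone $\{\|\theta_\perp\|\le|\langle\theta,e\rangle|\}$.

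*Step 3: growth in the cone.* If $\theta^t$ lies in the cone and $\|\theta^t\|\le r_2$, then (19) gives

$$\alpha_{t+1}\ge(1+\lambda-2\eta)\,\alpha_t,\qquad\|\theta^{t+1}_\perp\|\le(1+2\eta)\,\alpha_t.$$

So the trajectory stays in the cone and grows geometrically. Fix a small constant $r_3\le r_2$. At some time $t_0\le C\log(1/r_{\rm in})$, the iterate lies in the cone and has norm $r\in[r_3,(2+\lambda)r_3]$.

The ridge term of $L$ is $O(r^4)$. For $r_3$ small enough, Proposition 4.2 therefore gives

$$L(\theta^{t_0})\ge\tfrac12\lambda_2a^2r^2-Cr^3\ge c.$$

By (18), a further $C\log(1/\varepsilon)\le C\log n$ steps bring the error below $C\varepsilon$, and it remains there. ∎
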